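# The number of samples needed for super-resolution recovery and real exponential-sum separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider at most $L$ point masses in $[-B,B]^q$, at mutual distances at least $\eta$, perturbed by an arbitrary measure of small total variation and blurred by a Gaussian of unit width. Chui and Mhaskar recover the point masses from a number of samples of order $\eta^{-2q}+B^{2q}$ or more. We prove that for $q\ge2$ the number of samples that is necessary and sufficient is, up to logarithmic factors,
$$\eta^{-2}L_*^{1-2/q}+B^qL_*,\qquad L_*=\min(L,\eta^{-q}).$$
The errors in the recovered positions and amplitudes are linear in the size of the perturbation. The sampling points lie on a few analytic arcs built from random lacunary series. The lower bound holds for every sampling set and every algorithm, and comes from a covering theorem in the Fock space.

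## 1. Introduction

An optical instrument shows a point source as a spot, which is modelled well by a Gaussian. When the sources are much closer together than the width of the spot, they have to be counted and located by computation from finitely many readings of the image. Taking the width as the unit of length, the image is
$$\mathbb G_\tau(y)=\int_{\mathbb R^q}e^{-|y-u|^2}d\tau(u),\qquad \tau=\sum_{\ell=1}^{L_0}a_\ell\delta_{x_\ell}+\tau_c. \tag{1.1}$$
The real measure $\tau_c$ represents an unknown background. Since $e^{|y|^2}\mathbb G_\tau(y)$ is a perturbed sum of real exponentials, the same model describes the separation of such sums.

Chui and Mhaskar [3], building on [4], recover $L_0$, the $x_\ell$ and the $a_\ell$ by thresholding a localized Hermite expansion. The separation $\eta$ may be arbitrarily small, and the total variation $\|\tau_c\|$ may be a fixed fraction of the smallest amplitude. For sources in $[-B,B]^q$ they use on the order of $n^{2q}$ samples, where $n\ge c\max(1/\eta,B)$.

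The results known to us that use fewer samples give up one of these two features.

- The sampling theorems of [2, 15] require a separation at least comparable to the width of the Gaussian.
- Cuyt and Lee [6] need only $(q+1)L_0$ samples under mild conditions, but for unperturbed exponential sums.
- The results of [8, 14] concern positive measures, with stability constants that depend on the separation.

Random Fourier measurements [17] and independent draws from a mixture [11] are different kinds of data. In approximation theory, the count $n^{2q}$ appears also in the scheme of Hangelbroek and Ron [12]. Erdélyi's inequality [9] says that $N$ Gaussians cannot oscillate at frequencies much above $\sqrt N$, and this frequency is attained with centers on a segment (see, e.g., [22]).

In this paper we keep both features and determine the number of samples, up to logarithms, as a function of $\eta$, $B$ and an upper bound $L$ for $L_0$. For $q\ge2$ it is
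$$N_*=\eta^{-2}L_*^{1-2/q}+B^qL_*,\qquad L_*=\min(L,\eta^{-q}). \tag{1.2}$$
One always has $N_*\le2(B/\eta)^q\le\eta^{-2q}+B^{2q}$. For $L\le\eta^{-3}$ sources in a fixed cube of $\mathbb R^3$, the count $\eta^{-6}$ of [3] becomes $\eta^{-2}L^{1/3}$. For $L\le\eta^{-2}$ sources in a planar field of size $1/\eta$, the count $\eta^{-4}$ becomes $\eta^{-2}L$.

The method is summarized below. Its ingredients are defined in Section 4.1.

**Algorithm 1.**

- **a) Pre-computation.** Draw a set of frequencies. Obtain the sampling set $\mathcal C$ and the weights from Theorem 2.3.
- **b) Input.** The values $\mathbb G_\tau(y)$, $y\in\mathcal C$.
- **c)** Near each integer point $p$ of $[-B,B]^q$, estimate windowed Fourier coefficients of $\tau$ by weighted sums of the samples. Complete them by $\ell^1$ minimization to a trigonometric polynomial $T_p^\#$.
- **d)** Threshold as in (4.4), and split the resulting set $\mathcal G$ into clusters.
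- **e) Output.** The number of clusters, and for each cluster a peak $\hat x_\ell$ and an amplitude $\hat a_\ell$.

Steps d) and e) follow [3, 4]. Reproducing exponentials from samples is a familiar device in inverse source problems [16], and the completion in step c) is standard compressed sensing [18, 10]. The new parts are the construction of $\mathcal C$ and the lower bound.

Section 2 states the results and Section 3 collects known facts. The proofs are in Section 4, and two applications are in Section 5.

## 2. Main results

Throughout, $q\ge2$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms on $\mathbb C^q$, and $z\cdot w=\sum z_iw_i$.

**Constant convention.** The letters $c,c_0,c_1,\dots$ stand for positive constants that depend only on $q$, unless another dependence is indicated. The value of $c$ may change at each occurrence.

### 2.1 Recovery, and the optimality of the sample count

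**Definition 2.1.** Let $B,L\ge1$ be integers, $0<\eta\le1/2$, $0<\mu\le M$ and $\sigma>0$. The class $\mathcal T(B,\eta,L;\mu,M,\sigma)$ consists of the decompositions (1.1) with $0\le L_0\le L$ and real $a_\ell$ such that
$$|x_\ell|_\infty\le B,\quad |x_\ell-x_j|\ge\eta\ \ (\ell\ne j),\quad |a_\ell|\ge\mu,\quad \sum_\ell|a_\ell|\le M,\quad \|\tau_c\|\le\sigma .$$
The support of $\tau_c$ is unrestricted.

**Theorem 2.1.** *There are $c_0,c>0$ with the following property. Let $\sigma\le c_0\mu$ and $\Lambda=\log(BM/(\eta\sigma))$. There is a set $\mathcal C\subset\mathbb R^q$ with*
$$|\mathcal C|\le cN_*\Lambda^{3q+24}$$
*such that Algorithm 1 satisfies the following for every $\tau\in\mathcal T(B,\eta,L;\mu,M,\sigma)$.*

*(a) The set $\mathcal G$ has a partition $\mathcal G_1,\dots,\mathcal G_{L_0}$ with*
$$x_\ell\in\mathcal G_\ell,\qquad \operatorname{diam}\mathcal G_\ell\le\eta/4,\qquad \operatorname{dist}(\mathcal G_\ell,\mathcal G_j)\ge3\eta/4\quad(\ell\ne j).$$

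*(b) For $\ell=1,\dots,L_0$,*
$$|\hat x_\ell-x_\ell|\le c\,\eta\,\sigma/|a_\ell|,\qquad |\hat a_\ell-a_\ell|\le c\sigma .$$

With substantially fewer samples, even the number of point masses cannot be found.

**Theorem 2.2.** *For every $\sigma\in(0,1)$ there is $c(q,\sigma)>0$ with the following property. If $L\ge2$ and $\mathcal C\subset\mathbb R^q$ satisfies*
$$|\mathcal C|\le c(q,\sigma)\,N_*\,(\log(B/\eta))^{-2q},$$
*then $\mathcal T(B,\eta,L;1,3L,\sigma)$ contains $\tau,\tau'$ that have different numbers of point masses and satisfy $\mathbb G_\tau=\mathbb G_{\tau'}$ on $\mathcal C$.*

The cube holds at most $c(B/\eta)^q$ separated points, so we may take $L\le c(B/\eta)^q$. For $\mu=1$, $M=3L$ and a fixed small $\sigma$, the two theorems therefore match up to a power of $\log(B/\eta)$.

**Remark 2.1.** In [3] the sampling points may be any sufficiently dense set, whereas here they are designed. Some design is needed. By (4.6) below, a product set $Y_1\times\dots\times Y_q$ that determines $L_0$ must have $|Y_i|\ge c\sigma^2\eta^{-2}$ for each $i$. It thus has at least a constant times $\eta^{-2q}$ points, already for $L=2$.

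**Remark 2.2.** The noise hypothesis of [3] is that a filtered version of $\tau_c$ be small. We use the sufficient condition given there, that $\|\tau_c\|$ be small. As in [3], the samples of the perturbed image are exact. Our weights can be very large, and we claim no stability under errors added to the individual samples. The powers of the logarithms are not optimized.

### 2.2 The sampling points

For finite $\mathcal C\subset\mathbb R^q$, let $V(\mathcal C)$ be the complex span of the functions $u\mapsto e^{-|u-y|^2}$, $y\in\mathcal C$. If $f\in V(\mathcal C)$, then $\int f\,d\tau$ is a linear combination of the samples of $\mathbb G_\tau$ on $\mathcal C$.

The next theorem takes the place of the quadrature formula of [3]. Put $\mathcal P=\mathbb Z^q\cap[-B,B]^q$. Call a set *$r$-separated* if its points are at least $r$ apart in the maximum norm.

**Theorem 2.3.** *Let $n\ge2$, $1/n\le r\le n$, $0<\varepsilon\le1/2$, and let $\Xi\subset[-n,n]^q$ be $r$-separated. There is $\mathcal C\subset\mathbb R^q$ with*
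$$|\mathcal C|\le c\,(n/r)^q\,(r^2+B^q)\,\log^{15}(Bn/\varepsilon)$$
*such that for all $p\in\mathcal P$ and $\xi\in\Xi$, some $f\in V(\mathcal C)$ satisfies*
$$\sup_{u\in\mathbb R^q}\big|f(u)-e^{i\xi\cdot u-|u-p|^2}\big|\le\varepsilon .$$

## 3. Background

**A localized kernel.** Let $\vartheta(t)=\prod_i\exp(-1/(1-t_i^2))$ on $(-1,1)^q$, and $\vartheta=0$ elsewhere. For an integer $n\ge2$ put $\mathbb K_n=\mathbb Z^q\cap[-n,n]^q$ and
$$\Psi_n(x)=\sum_{k\in\mathbb K_n}\kappa_ke^{ik\cdot x},\qquad \kappa_k=\frac{\vartheta(k/n)}{\sum_j\vartheta(j/n)}\le cn^{-q}.$$
The Fourier transforms of $\vartheta$ and $t_i\vartheta$ are $O(\exp(-c\sqrt{|x|}))$. Hence Poisson summation gives
$$|\Psi_n(x)|+n^{-1}|\nabla\Psi_n(x)|\le c\exp(-c_1\sqrt{n|x|}),\qquad |x|_\infty\le\pi. \tag{3.1}$$

It also shows that $\Psi_n(x)-\hat\vartheta(nx)/\hat\vartheta(0)\to0$ uniformly on this cube. So there is $c_2>0$ such that, for large $n$, the inequality $|\Psi_n(x)|\ge1-c_2$ forces $n\sum|x_i|\le1$. In that range
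$$-x\cdot\nabla\Psi_n(x)=\sum_k\kappa_k(k\cdot x)\sin(k\cdot x)\ge\tfrac12\sum_k\kappa_k(k\cdot x)^2\ge cn^2|x|^2 .$$
Thus, for large $n$ and $|x|_\infty\le\pi$,
$$|\Psi_n(x)|\ge1-c_2\quad\Longrightarrow\quad|\nabla\Psi_n(x)|\ge cn^2|x|. \tag{3.2}$$

**Sparse recovery.** We use the following result; see [18] and [10, Theorems 6.12 and 12.31].

**Theorem 3.1.** *Let $d=(2n+1)^q$, $1\le s\le d$ and $\nu\ge c_3s\log^4d$. Draw $k_1,\dots,k_\nu$ independently and uniformly from $\mathbb K_n$, and put*
$$\mathbf A=\nu^{-1/2}\big(e^{-2\pi i\,k_l\cdot j/(2n+1)}\big)_{l\le\nu,\ j\in\mathbb K_n}.$$
*With probability at least $3/4$, the following holds for all $z,y,\epsilon$ with $\|\mathbf Az-y\|_2\le\epsilon$. Every minimizer $z^\#$ of $\|z'\|_1$ subject to $\|\mathbf Az'-y\|_2\le\epsilon$ satisfies*
$$\|z-z^\#\|_2\le c\big(\epsilon+s^{-1/2}e_s(z)\big),$$
*where $e_s(z)$ is the $\ell^1$ distance from $z$ to the $s$-sparse vectors.*

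**Erdélyi's inequality** [9]. If $f$ is a real linear combination of $N$ real translates of $e^{-t^2}$, then
$$\|f'\|_{L^\infty(\mathbb R)}\le c\sqrt N\,\|f\|_{L^\infty(\mathbb R)}. \tag{3.3}$$

**The Fock space** [1]. For $\alpha>0$, let $\mathcal F_\alpha$ be the space of entire functions on $\mathbb C^q$ with
$$\|F\|_\alpha^2=(\alpha/\pi)^q\int|F|^2e^{-\alpha|z|^2}<\infty .$$
Its reproducing kernel is $e^{\alpha z\cdot\bar w}$. For finite $Z\subset\mathbb C^q$, let $I_\alpha$ be the subspace of functions vanishing on $Z$. Its orthogonal complement is spanned by the kernels at the points of $Z$. With orthonormal bases $\{e_j\}$ of $I_\alpha^\perp$ and $\{F_j\}$ of $I_\alpha$, put
$$\rho_\alpha(z)=e^{-\alpha|z|^2}\sum_j|e_j(z)|^2=1-e^{-\alpha|z|^2}\sum_j|F_j(z)|^2. \tag{3.4}$$
Then $(\alpha/\pi)^q\int\rho_\alpha=|Z|$ and $\rho_\alpha(0)=\operatorname{dist}(1,I_\alpha)^2$.

The maps $F\mapsto F(z-a)e^{\alpha z\cdot\bar a-\alpha|a|^2/2}$ are unitary. Hence translating $Z$ translates $\rho_\alpha$, and the sub-mean value inequality gives
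$$\rho_\alpha(w)\le c(q,\alpha)\int_{|z-w|<1}\rho_\alpha. \tag{3.5}$$

For a finite complex measure $\lambda$ on $\mathbb R^q$, put
$$\mathcal B\lambda(z)=\int\exp\big(-z\cdot z/2+2\sqrt2\,z\cdot u-|u|^2\big)d\lambda(u).$$
For real $y$ we have
$$\mathcal B\lambda(y/\sqrt2)=e^{3|y|^2/4}\,\mathbb G_\lambda(y). \tag{3.6}$$
By Bargmann's theorem, $g\mapsto\mathcal B(e^{-|u|^2}g\,du)$ is a constant multiple of a unitary map of $L^2(\mathbb R^q)$ onto $\mathcal F_1$.

**Hörmander's estimate** [7, Chapter VIII]. Suppose that $\varphi-\alpha|z|^2$ is plurisubharmonic on $\mathbb C^q$. Let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$. Then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-\varphi}\le c(q,\alpha)\int|f|^2e^{-\varphi}.$$

## 4. Proofs

We first deduce Theorem 2.1 from Theorem 2.3, then prove Theorem 2.2, and finally prove Theorem 2.3. Auxiliary notation is local to each subsection.

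### 4.1 Proof of Theorem 2.1

Put $R=\sqrt\Lambda$ and $n=\lceil AR\Lambda^2/\eta\rceil$, where $A=A(q)$ is large. Taking $c_0$ small, we have $R\ge2$. Let $d=(2n+1)^q$, so that $\log d\le c\Lambda$.

For $p\in\mathcal P$, let $I_p=\{\ell:|x_\ell-p|_\infty\le R\}$ and $b_\ell=a_\ell e^{-|x_\ell-p|^2}$. By separation, $|I_p|\le cR^qL_*$. Define
$$T_p(x)=\sum_{\ell\in I_p}b_\ell\Psi_n\Big(\frac{x-x_\ell}R\Big)=\sum_{k\in\mathbb K_n}\kappa_k\beta_{p,k}e^{ik\cdot x/R},\qquad \beta_{p,k}=\sum_{\ell\in I_p}b_\ell e^{-ik\cdot x_\ell/R}.$$
The vector $z_j=T_p(2\pi Rj/(2n+1))$, $j\in\mathbb K_n$, has discrete Fourier transform $d\kappa_k\beta_{p,k}$.

At most $s=\lceil cR^qL_*\Lambda^{2q}\rceil$ of these grid points lie within $AR\Lambda^2/n$ of some $x_\ell$, $\ell\in I_p$, modulo $2\pi R\mathbb Z^q$. Applying (3.1) at the other grid points, we get for large $A$
$$e_s(z)\le cdMe^{-c_1\sqrt A\,\Lambda}\le c\sigma. \tag{4.1}$$

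*The sampling set.* Put $\nu=\min(d,\lceil c_3s\log^4d\rceil)$ and $r=n\nu^{-1/q}$. Then $\nu\le cL_*\Lambda^{5q/2+4}$ and $1/3\le r\le n$.

If $\nu=d$, we select all frequencies of $\mathbb K_n$. They form an $r$-separated set, since then $r<1$.

Otherwise we draw $\nu$ frequencies as in Theorem 3.1. Cover $[-n,n]^q$ by at most $4^q\nu$ half-open cubes of a lattice of side $r$. The expected number of draws in one cube is at most $\nu(r+1)^q/d\le2^q$. So the cube receives $t$ or more draws with probability at most $2^{qt}/t!$. We can therefore fix a draw for which the conclusion of Theorem 3.1 holds and every cube receives at most $c\Lambda$ draws. Coloring the cubes by the parities of their coordinates, we split the selected frequencies into at most $c\Lambda$ sets, each $r$-separated.

Apply Theorem 2.3 to each of these sets multiplied by $-1/R$, with parameters $n/R$, $r/R$ and $\varepsilon=\sigma/M$. The union $\mathcal C$ of the resulting sets satisfies
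$$|\mathcal C|\le c\Lambda^{16}\big((n/R)^2\nu^{1-2/q}+B^q\nu\big)\le cN_*\Lambda^{3q+24}.$$

*Approximation of $T_p$.* For a selected $k$, take $f\in V(\mathcal C)$ within $\varepsilon$ of $e^{-ik\cdot u/R-|u-p|^2}$. The number $\int f\,d\tau$ is known from the samples, and
$$\Big|\int f\,d\tau-\beta_{p,k}\Big|\le\varepsilon(M+\sigma)+\sigma+Me^{-R^2}\le4\sigma .$$
Since $d\kappa_k\le c$, Theorem 3.1 and (4.1) produce $z^\#$ with $\|z-z^\#\|_2\le c\sigma$. If $\nu=d$, Fourier inversion does the same.

Let $T_p^\#$ be the trigonometric polynomial with frequencies in $\mathbb K_n/R$ that interpolates $\operatorname{Re}z^\#$ on the grid. By the Parseval, Cauchy–Schwarz and Bernstein inequalities,
$$\|T_p^\#-T_p\|_\infty+(R/n)\|\nabla(T_p^\#-T_p)\|_\infty\le c\sigma. \tag{4.2}$$
For $|x-p|_\infty\le1$ and $\ell\in I_p$ we have $|x-x_\ell|_\infty/R<\pi$. So (3.1) and the choice of $n$ give
$$\sum_{\ell\in I_p:\ |x-x_\ell|\ge\eta/8}|b_\ell|\,\big(|\Psi_n|+n^{-1}|\nabla\Psi_n|\big)\Big(\frac{x-x_\ell}R\Big)\le c\sigma. \tag{4.3}$$

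*Part (a).* Let $p(x)$ be a point of $\mathcal P$ nearest to $x$, and put
$$\mathcal G=\{x\in[-B,B]^q:\ |T^\#_{p(x)}(x)|\ge e^{-q}\mu/2\}. \tag{4.4}$$
For small $c_0$, (4.2) and (4.3) show that $\mathcal G$ contains every $x_\ell$, and that every point of $\mathcal G$ is at distance less than $\eta/8$ from some $x_\ell$. The sets $\mathcal G_\ell=\{x\in\mathcal G:|x-x_\ell|<\eta/8\}$ have the stated properties. These properties determine the partition from $\mathcal G$ alone.

*Part (b).* Choose any $x^\circ\in\mathcal G_\ell$ and let $p=p(x^\circ)$. Let $\hat x_\ell$ maximize $|T_p^\#|$ on the ball $|x-x^\circ|\le\eta/4$, and put
$$\hat a_\ell=e^{|\hat x_\ell-p|^2}T_p^\#(\hat x_\ell).$$
We have $|b_\ell|\ge e^{-q}|a_\ell|$. On the ball, (4.2) and (4.3) give
$$T_p^\#(x)=b_\ell\Psi_n((x-x_\ell)/R)+E(x),\qquad |E|+(R/n)|\nabla E|\le c\sigma .$$
Comparing the values at $\hat x_\ell$ and $x_\ell$, we find $|\Psi_n((\hat x_\ell-x_\ell)/R)|\ge1-c\sigma/|b_\ell|$.

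For small $c_0$, (4.3) now forces $|\hat x_\ell-x_\ell|<\eta/8$. So $\hat x_\ell$ is interior to the ball, and $\nabla T_p^\#(\hat x_\ell)=0$. By (3.2),
$$|b_\ell|\,(n/R)^2|\hat x_\ell-x_\ell|\le c\sigma n/R .$$
Since $R/n\le\eta$, this proves the first estimate. Together with $|\nabla\Psi_n|\le cn$, it also gives $|T_p^\#(\hat x_\ell)-b_\ell|\le c\sigma$. Hence
$$|\hat a_\ell-a_\ell|\le c\sigma+c|b_\ell||\hat x_\ell-x_\ell|\le c\sigma. \qquad\square$$

### 4.2 Proof of Theorem 2.2

A measure is nearly invisible to the samples if its transform is concentrated where $\rho_1$ is small. The following lemma limits the set where $\rho_1$ is not small. Its factor $r^{-2}$, which does not depend on $q$, is analogous to Lelong's lower bound for the area of an analytic curve in a ball.

Forcing zeros by a singular weight is the method of Hörmander and Bombieri [20]. For $\bar\partial$ estimates applied to partial Bergman kernels such as (3.4), see [5].

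**Lemma 4.1.** *There is $A_0=A_0(q)$ with the following property. Let $|Z|\le N$, $N\ge2$ and $r\ge8$. The set of $w\in\mathbb C^q$ such that*
$$\rho_1(w)>A_0e^{-r^2/20}\quad\text{and}\quad |w-z|_\infty\ge2r\ \text{ for all }z\in Z$$
*can be covered by at most $cNr^{-2}\log^2N$ closed polydiscs of radius $3r$.*

**Proof.** Let $\alpha=1/(q+1)$ and $\Omega=\{\rho_\alpha>1/2\}$. Call a closed cube of the unit lattice in $\mathbb R^{2q}$ *occupied* if it meets $\Omega$. By (3.5) there are at most $cN$ occupied cubes.

We claim that there is $c_4>0$ such that, for each $w$ in the set of the lemma, the open polydisc $D$ of radius $r$ about $w$ meets more than $c_4r^2/\log^2N$ occupied cubes.

The lemma follows from the claim. Take a maximal family of such points $w$ that are more than $3r$ apart in $|\cdot|_\infty$. Their polydiscs meet disjoint families of cubes, so the family has at most $cNr^{-2}\log^2N$ members.

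To prove the claim, translate $w$ to $0$, and suppose that $D$ meets $\nu\le c_4r^2/\log^2N$ occupied cubes. We show that $\rho_1(0)\le A_0e^{-r^2/20}$. By (3.4), the function
$$U_0=\alpha|z|^2+\log(1-\rho_\alpha)=\log\sum_j|F_j|^2$$
is plurisubharmonic.

*Step 1: a crude bound.* We have $U_0\ge\alpha|z|^2-T$ on $\overline D$, where $T=cN^2$. Indeed, translate a given point of $\overline D$ to the origin. All points $z_j$ of $Z$ then satisfy $|z_j|\ge1$. The polynomial
$$F(z)=\prod_j\big(1-z\cdot\bar z_j/|z_j|^2\big)$$
lies in $I_\alpha$, with $F(0)=1$ and $|F(z)|\le e^{N|z|}$. So $1-\rho_\alpha(0)\ge\|F\|_\alpha^{-2}\ge e^{-cN^2}$.

*Step 2: a better weight.* We construct a plurisubharmonic $U$ such that
$$U\le\alpha|z|^2,\qquad U=U_0\ \text{ outside }D,\qquad U\ge\alpha|z|^2-2\ \text{ for }|z|\le r/2. \tag{4.5}$$
If $\nu=0$, take $U=U_0$.

Otherwise, project the $\nu$ cubes to the $i$-th coordinate plane. Let $E_i$ be the interior of the union of the resulting squares, intersected with $\{|\zeta|<r\}$. Its area is at most $\nu$, and the open set $W=\Omega\cap D$ lies in $E_1\times\dots\times E_q$.

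Each $E_i$ satisfies the exterior cone condition. So there is a function $h_i$, harmonic in $E_i$ and continuous on its closure, with boundary values $(|\zeta|-r+1)_+$. We have $0\le h_i\le1$. Extended by zero, $h_i$ is subharmonic in $|\zeta|<r-1$. Averaging over discs of radius $\sqrt\nu$ gives
$$\max_{|\zeta|\le t}h_i\le\frac1\pi\max_{|\zeta|\le t+\sqrt\nu}h_i\qquad(t+\sqrt\nu<r-1).$$
By iteration, $h_i\le\pi^{-\lfloor r/(4\sqrt\nu)\rfloor}\le1/(qT)$ on $|\zeta|\le r/2$, provided $c_4$ is small.

The function
$$\psi(z)=\alpha|z|^2-1-T\sum_ih_i(z_i)$$
is plurisubharmonic in $W$ and continuous on $\overline W$. We check that $\psi\le U_0$ on $\partial W$. At a boundary point outside $\Omega$ we have $U_0\ge\alpha|z|^2-\log2$. At a boundary point on $\partial D$, some $h_i(z_i)$ equals $1$, and Step 1 applies.

Hence the function equal to $\max(U_0,\psi)$ in $W$ and to $U_0$ elsewhere is plurisubharmonic. It satisfies (4.5).

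*Step 3: a function of $I_1$ close to $1$.* Put $\varphi=qU+\alpha|z|^2$. Then $\varphi\le|z|^2$ everywhere, and $\varphi\ge|z|^2-2q$ for $|z|\le r/2$.

Let $0\le\chi\le1$ be smooth, equal to $1$ for $|z|\le r/4$, supported in $|z|\le r/2$, and such that $|\nabla\chi|\le c$. Hörmander's estimate gives $v$ with $\bar\partial v=\bar\partial\chi$ and
$$\int|v|^2e^{-|z|^2}\le\int|v|^2e^{-\varphi}\le c\int_{|z|\ge r/4}e^{-|z|^2}\le ce^{-r^2/20}.$$
Near $z_j\in Z$, the function $e^U=e^{U_0}$ is smooth and nonnegative, and it vanishes at $z_j$. So $e^{-\varphi}$ is at least a positive multiple of $|z-z_j|^{-2q}$, which is not integrable there. As $v$ is holomorphic near $z_j$, we get $v(z_j)=0$.

Thus $\chi-v\in I_1$, and $\rho_1(0)\le\|1-\chi+v\|_1^2\le A_0e^{-r^2/20}$, the norm being that of $\mathcal F_1$. $\square$

**Lemma 4.2.** *Let $Z=\mathcal C/\sqrt2$. Let $\lambda$ be a finite complex measure such that $b(z)=|\mathcal B\lambda(z)|e^{-|z|^2/2}$ is bounded. There is a measure $\lambda'$ with $\mathbb G_{\lambda'}=\mathbb G_\lambda$ on $\mathcal C$ and*
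$$\|\lambda'\|\le c\int_{\mathbb C^q}b\sqrt{\rho_1}.$$

**Proof.** Let $f\in I_1^\perp$ interpolate $F=\mathcal B\lambda$ on $Z$. Since $b$ is bounded, the reproducing formula holds for $F$, with absolutely convergent integrals. Hence $F-f$ is orthogonal to the kernels at $Z$, and so to $f$.

By (3.4), $|f(z)|e^{-|z|^2/2}\le\|f\|_{\mathcal F_1}\sqrt{\rho_1(z)}$. Therefore
$$\|f\|_{\mathcal F_1}^2=\pi^{-q}\int F\bar fe^{-|z|^2}\le\|f\|_{\mathcal F_1}\int b\sqrt{\rho_1}.$$
By Bargmann's theorem, $f=\mathcal B\lambda'$ with $d\lambda'=e^{-|u|^2}g\,du$ and $\|g\|_2\le c\|f\|_{\mathcal F_1}$. The Cauchy–Schwarz inequality and (3.6) finish the proof. $\square$

**Proof of Theorem 2.2.** Write $n=1/\eta$, $\Lambda=\log(Bn)$ and $m=\lfloor(L_*^{1/q}-1)/2\rfloor$, so that $m\le n/2$. Fix constants in this order: $A=8(q^2+q+1)$, a large $A_1=A_1(q)\ge A$, and a small $c_*=c_*(q,\sigma)$.

We may assume that $\Lambda$ is large in terms of all of these. For bounded $\Lambda$, a small $c(q,\sigma)$ forces $\mathcal C=\emptyset$, and then $\tau=0$, $\tau'=\delta_0$ will do.

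Let $|\mathcal C|\le N:=c_*N_*\Lambda^{-2q}$. Since $2Bn\le N_*\le2(Bn)^q$, we have $2\le N\le e^{q\Lambda}$. One of the following holds:

- (i) $N\le2c_*n^2L_*^{1-2/q}\Lambda^{-2q}$;
- (ii) $N\le2c_*B^qL_*\Lambda^{-2q}$.

*Step 1: case (i) with $m<A_1\Lambda$.* Here $N\le cc_*n^2$. Let $N_i\le N$ be the number of distinct $i$-th coordinates of points of $\mathcal C$. On the $i$-th axis, a real $f\in V(\mathcal C)$ is a combination of $N_i$ univariate Gaussians. With $\mathbf e_i$ the $i$-th unit vector, (3.3) gives
$$|f(0)-f(\eta\mathbf e_i)|\le c\eta\sqrt{N_i}\,\|f\|_\infty. \tag{4.6}$$
For small $c_*$ this is at most $\sigma\|f\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a real $\tau_c$ with $\|\tau_c\|\le\sigma$ and $\int f\,d\tau_c=f(0)-f(\eta\mathbf e_i)$ on $V(\mathcal C)$. Take $\tau=2\delta_0$ and $\tau'=\delta_0+\delta_{\eta\mathbf e_i}+\tau_c$. This settles the case, and we exclude it from now on.

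*Step 2: choice of a position.* With $Z=\mathcal C/\sqrt2$, let
$$\mathcal E=\{\rho_1>A_0e^{-(A\Lambda)^2/20}\},\qquad \mathcal E_p=\{z\in\mathcal E:|\operatorname{Re}z-p/\sqrt2|_\infty\le A\Lambda\}.$$
When $m\ge A_1\Lambda$, put $r=A\Lambda n/m$, so that $r\ge A\Lambda$.

In case (i), take $p=0$. Since $Z$ is real, points within $2r$ of $Z$ have $|\operatorname{Im}z|_\infty\le2r$. By Lemma 4.1, $\operatorname{Im}\mathcal E$ is covered by cubes of side $6r$ whose number is at most
$$1+cN\Lambda^2r^{-2}\le\big((A/A_1)^q+cc_*\big)(n/r)^q .$$
Here we used $n/r=m/(A\Lambda)$ and $L_*\le cm^q$.

In case (ii), apply Lemma 4.1 at scale $A\Lambda$ and add one polydisc about each point of $Z$. This covers $\mathcal E$ by at most $cN$ polydiscs of radius $3A\Lambda$. Averaging over $p\in[-B/2,B/2]^q$, we find $p$ such that at most
$$cN(\Lambda/B)^q\le cc_*L_*\Lambda^{-q}$$
of them meet $\mathcal E_p$. If $m<A_1\Lambda$, this number is less than $1$, so $\mathcal E_p=\emptyset$. If $m\ge A_1\Lambda$, it is at most $cc_*(n/r)^q$.

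Translate $p$ to the origin, and write $z=x+iv$. When $m\ge A_1\Lambda$, a comparison of volumes in $[0,2\pi n)^q$ gives, in both cases, a vector $\xi$ such that
$$\Delta(v):=\operatorname{dist}(2\sqrt2v+\xi,\ 2\pi n\mathbb Z^q)\ge r\qquad\text{for all }x+iv\in\mathcal E_0. \tag{4.7}$$

*Step 3: a nearly invisible measure.* If $m<A_1\Lambda$, let $\lambda=\delta_0$. Then $b(z)=e^{-|x|^2}$.

If $m\ge A_1\Lambda$, let $\beta=A\Lambda(n/m)^2$, so that $4\le\beta\le n^2$ and $r^2/\beta=A\Lambda$. Put
$$\lambda=\sum_{j\in\mathbb Z^q}\exp\big(-(\beta-1)|j/n|^2+i\xi\cdot j/n\big)\,\delta_{j/n}.$$
Poisson summation gives
$$b(z)\le n^q\Big(\frac\pi\beta\Big)^{q/2}e^{-|x|^2}\sum_{k\in\mathbb Z^q}\exp\frac{8|x|^2-|2\sqrt2v+\xi-2\pi nk|^2}{4\beta}\le cn^q\exp\Big(-\frac{|x|^2}2-\frac{\Delta(v)^2}{8\beta}\Big).$$

Every $z$ satisfies $|x|_\infty>A\Lambda$, or lies outside $\mathcal E$, or lies in $\mathcal E_0$. The last set is empty for the first choice of $\lambda$, and (4.7) applies to it for the second. So for both choices,
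$$b(z)\sqrt{\rho_1(z)}\le cn^qe^{-|x|^2/4}e^{-A\Lambda/8}.$$
We use this bound for $|v|_\infty\le e^{q\Lambda}$.

For larger $v$, apply Lemma 4.1 at scale $|v|_\infty/2$. The number of polydiscs is then less than $1$, so $\rho_1(z)\le A_0\exp(-|v|_\infty^2/80)$. Altogether,
$$\int b\sqrt{\rho_1}\le ce^{(q+q^2-A/8)\Lambda}+ce^{-\Lambda}\le ce^{-\Lambda}.$$
Lemma 4.2 gives $\lambda'$ with $\|\lambda'\|\le\sigma/2$ such that the image of $\operatorname{Re}(\lambda-\lambda')$ vanishes on $\mathcal C$.

*Step 4: the two measures.* If $m<A_1\Lambda$, take $\tau=0$ and $\tau'=\delta_0-\operatorname{Re}\lambda'$. Otherwise take
$$\tau=2\sum_{0<|j|_\infty\le m}\delta_{j/n},\qquad \tau'=\tau+\operatorname{Re}(\lambda-\lambda').$$
The part of $\lambda$ with $|j|_\infty>m$ has total variation at most
$$e^{-A\Lambda/4}\sum_je^{-|j|^2/m^2}\le\sigma/2 .$$
Its real part, together with $-\operatorname{Re}\lambda'$, is the background of $\tau'$. The rest of $\tau'$ consists of $(2m+1)^q\le L$ point masses with amplitudes in $[1,3]$, and $\tau$ has one fewer. After translating back they lie in $[-B,B]^q$, because $m/n\le1/2$. $\square$

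### 4.3 Proof of Theorem 2.3

For $w\in\mathbb C^q$ put
$$\phi_w(u)=\exp(2w\cdot u-|u|^2-|\operatorname{Re}w|^2).$$
For real $w$ this is the Gaussian centered at $w$. The functions to be approximated are the $\phi_{p+i\xi/2}$. We reach these complex centers from real ones by analytic continuation along a disc.

A *curve* will mean a continuous map $\gamma$ of the closed unit disc to $\mathbb C^q$ that is holomorphic inside. It is *real* if $\gamma((-1,1))\subset\mathbb R^q$. We write
$$[\gamma]=\sup_{t\ne t'}|\gamma(t)-\gamma(t')|\,|t-t'|^{-1/2}.$$

We also use the polynomial $D_m(t)=(m^{-1}\sum_{j=0}^{m-1}t^j)^2$. It equals $1$ at $t=1$ and vanishes at the other $m$-th roots of unity. For $|t|\le1$,
$$|D_m(t)|\le\min\big(1,\,9(1+m|1-t|)^{-2}\big),\qquad |D_m'(t)|\le m. \tag{4.8}$$

The first lemma shows that a real curve costs about $[\gamma]^2$ samples. It uses the classical Blaschke product formula for recovering bounded analytic functions; see [21].

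**Lemma 4.3.** *Let $N\ge7$ be an integer, and let $\gamma$ be a real curve with $[\gamma]\le\sqrt N$. Let $W\subset\mathbb C^q$ be finite. Suppose that there are points $\zeta_w$, $w\in W$, on the unit circle, with arguments in $[1/2,2]$ and mutual distances at least $7/N$, such that $|\gamma(\zeta_w)-w|\le c$.*

*Then for $0<\varepsilon\le1/2$ there is $\mathcal C\subset\mathbb R^q$ with $|\mathcal C|\le cN\log(N/\varepsilon)$ such that every $\phi_w$, $w\in W$, is within uniform distance $\varepsilon$ of $V(\mathcal C)$.*

**Proof.** We first make the curve pass exactly through $W$. Let $t_w$ be $1-1/N$ times an $N$-th root of unity nearest to $\zeta_w$. The $t_w$ are distinct and lie in the open upper half-plane. The vectors $d_w=w-\gamma(t_w)$ satisfy $|d_w|\le c$. Put
$$\tilde\gamma(t)=\gamma(t)+\sum_{w\in W}\big(d_wD_N(t/t_w)+\bar d_wD_N(t/\bar t_w)\big).$$
This is a real curve with $\tilde\gamma(t_w)=w$. The identity
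$$\sum_{\omega^N=1}|D_N(t/\omega)|=N^{-1}\sum_{j<N}|t|^{2j}$$
shows that $|\tilde\gamma-\gamma|\le c$ on the closed disc.

Choose any distinct $s_1,\dots,s_K\in[-1/2,1/2]$, and let $\mathcal C=\{\tilde\gamma(s_j):1\le j\le K\}$. Let $\mathfrak b$ be the Blaschke product with zeros $s_j$. Since
$$1-\Big|\frac{t-s_j}{1-s_jt}\Big|^2=\frac{(1-|t|^2)(1-s_j^2)}{|1-s_jt|^2}\ge\frac{1-|t|}3,$$
we have $|\mathfrak b(t_w)|\le e^{-K/(6N)}$.

Fix $w$, write $t=t_w$, and let $dP(\zeta)=(1-|t|^2)|\zeta-t|^{-2}|d\zeta|/(2\pi)$ be the Poisson measure of $t$. By the residue theorem, there are numbers $\lambda_j$ such that every $f\in H^\infty$ satisfies
$$\mathfrak b(t)\int\frac f{\mathfrak b}\,dP=f(t)-\sum_j\lambda_jf(s_j). \tag{4.9}$$
The left side has modulus at most $|\mathfrak b(t)|\,\|f\|_\infty$.

Let $O$ be the outer function with boundary modulus $\exp(|\operatorname{Re}\tilde\gamma|^2)$. For every $u\in\mathbb R^q$, the function
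$$f_u=\exp(2\tilde\gamma\cdot u-|u|^2)/O$$
has $\|f_u\|_\infty\le1$. As a function of $u$, the value $f_u(s_j)$ belongs to $V(\mathcal C)$. Apply (4.9) to $f_u$ and multiply by $O(t)e^{-|\operatorname{Re}w|^2}$. This gives
$$\operatorname{dist}(\phi_w,V(\mathcal C))\le e^{-K/(6N)}\exp\Big(\int|\operatorname{Re}\tilde\gamma|^2dP-|\operatorname{Re}w|^2\Big).$$
Since $\int\tilde\gamma\,dP=w$, the expression in parentheses equals
$$\int|\operatorname{Re}(\tilde\gamma-w)|^2dP\le c+cN\int|\zeta-t|\,dP(\zeta)\le c\log N .$$
So $K=\lceil cN\log(N/\varepsilon)\rceil$ suffices. $\square$

Next we need curves whose boundary values come close to prescribed imaginary points. That lacunary series can fill space goes back to Salem and Zygmund [19], and the second moment method for random series is classical [13]. The additional point here is to keep the values exactly imaginary at a fixed proportion of the roots of unity.

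**Lemma 4.4.** *There is $m_0=m_0(q)>2^q$ with the following property. Let $m\ge m_0$ be odd, $J=\lfloor\log_2m\rfloor$ and $\varrho=m^{-1/q}$. Let the points of $X\subset[-1,1]^q$ be more than $2\varrho$ apart in $|\cdot|_\infty$.*

*Then $X$ can be split into at most $cJ^2$ classes. For each class there are a real curve $\Gamma$ and distinct $m$-th roots of unity $\omega_x$, with arguments in $[1,1.01]$, such that*
$$|\Gamma|\le cJ^2,\qquad[\Gamma]\le cJ^2\varrho\sqrt m,\qquad|\Gamma(\omega_x)-ix|_\infty\le\varrho\quad\text{for all $x$ in the class.}$$

**Proof.** Write $\|s\|=\operatorname{dist}(s,2\pi\mathbb Z)$.

*Step 1: building blocks.* For $0\le j\le J$, let $K_j=10^4\min((j+1)^2,J+1)$. Then $\sum_j1/K_j\le3\cdot10^{-4}$. Let $\varphi_j$ be the density of a sum of four independent variables uniform on $[-1/K_j,1/K_j]$. Put
$$g_j(t)=\int\frac{e^{i\theta}+t}{e^{i\theta}-t}\,\varphi_j(\theta)\,d\theta=1+2\sum_{k\ge1}\Big(\frac{\sin(k/K_j)}{k/K_j}\Big)^4t^k .$$
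The coefficients are real, and $|g_j|+|g_j'|\le cK_j^2\le cJ^2$ on the closed disc.

For $\|s\|\ge8/K_j$ we have $g_j(e^{is})=ih_j(s)$, where
$$h_j(s)=\int\cot\frac{s-\theta}2\,\varphi_j(\theta)\,d\theta,\qquad|h_j(s)|\le\frac4{\|s\|},\qquad h_j'(s)\le-\frac12. \tag{4.10}$$
On $[1,1.01]$ we also have $1\le h_0\le2$ and $|h_0'|\le3$.

Let $S$ be the set of $s\in(2\pi/m)\mathbb Z\cap[1,1.01]$ with $\|2^js\|\ge8/K_j$ for all $j\le J$. Since $m$ is odd, doubling permutes the residues modulo $m$. So the $j$-th condition excludes at most $3m/K_j+1$ points. For large $m$,
$$|S|\ge\frac m{200\pi}-\frac{9m}{10^4}-J-2\ge\frac m{2000}.$$

*Step 2: a random curve.* Let $A=2+10^4\sum_{j\ge1}(j+1)^22^{-j/q}$. Take independent random vectors: $v_0$ uniform in $[-A,A]^q$, and $v_j$ uniform in $2^{-j/q}[-1,1]^q$ for $1\le j\le J$. Put
$$\Gamma(t)=\sum_{j=0}^Jv_j\,g_j(t^{2^j}).$$
This is a real curve with $|\Gamma|\le cJ^2$. If $|t-t'|=d$, then, because $q\ge2$,
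$$|\Gamma(t)-\Gamma(t')|\le cJ^2\sum_{j\le J}2^{-j/q}\min(1,2^jd)\le cJ^2\varrho\min\big((md)^{1/q},md\big)\le cJ^2\varrho\sqrt{md}.$$
For $s\in S$ we have $\Gamma(e^{is})=iH(s)$, where $H(s)=\sum_jv_jh_j(2^js)\in\mathbb R^q$.

*Step 3: the chance of hitting a point.* Fix $x\in X$. For $s\in S$, let $\mathcal A_s$ be the event $|H(s)-x|_\infty\le\varrho$.

By (4.10), the terms of $H(s)$ with $j\ge1$ have a sum of maximum norm at most $A-2$. Given $v_1,\dots,v_J$, the event $\mathcal A_s$ therefore says that $v_0$ lies in a certain cube of side $2\varrho/h_0(s)$, which is contained in $[-A,A]^q$. So $\Pr(\mathcal A_s)$ lies between two constant multiples of $1/m$.

For distinct $s,s'\in S$, choose $j$ with $\pi/2<2^j|s-s'|\le\pi$. Then $1\le j\le J$. Put $Y=h_j(2^js)$ and $Y'=h_j(2^js')$. By (4.10), $|Y-Y'|\ge\pi/4$. One of $\|2^js\|$, $\|2^js'\|$ is at least $\pi/4$, so by symmetry we may assume $|Y|\le16/\pi$. Then
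$$|h_0(s)Y'-h_0(s')Y|\ge h_0(s)|Y'-Y|-|h_0(s)-h_0(s')|\,|Y|\ge\frac\pi4-\frac3{100}\cdot\frac{16}\pi>\frac12 .$$

Condition on all the vectors except $v_0$ and $v_j$. In each coordinate, $\mathcal A_s\cap\mathcal A_{s'}$ confines the pair $(v_0,v_j)$ to a parallelogram of area at most $8\varrho^2$. Hence
$$\Pr(\mathcal A_s\cap\mathcal A_{s'})\le c\varrho^{2q}2^j\le\frac c{m^2|s-s'|}.$$
Thus the number of events $\mathcal A_s$ that occur has mean at least $c$ and second moment at most $cJ$. By the Cauchy–Schwarz inequality, at least one of them occurs with probability at least $c/J$.

*Step 4.* Since $|X|\le2^qm$, a union bound shows that some family of at most $cJ^2$ independent curves hits every $x\in X$ in this sense. Assign each $x$ to one curve that hits it, at some $s\in S$, and put $\omega_x=e^{is}$. By the separation of $X$, two points assigned to one curve have different $\omega_x$. $\square$

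**Proof of Theorem 2.3.** Let $\Lambda=\log(Bn/\varepsilon)$. Let $m$ and $m'$ be the least odd integers that are at least $m_0(n/r)^q$ and $m_0B^q$, respectively.

Apply Lemma 4.4 to $\Xi/n$ with $m$, and to $\mathcal P/B$ with $m'$. There are at most $c\Lambda^4$ pairs of classes. It suffices to treat one pair with $c\Lambda^{11}m(r^2+B^q)$ points. From now on $\xi$ and $p$ range over the two classes, whose curves and roots of unity are $\Gamma_1,\omega_\xi$ and $\Gamma_2,\omega_p'$.

We build one curve that follows $\Gamma_1$, pauses near each $i\xi/2$, and runs through a copy of $\Gamma_2$ during the pause.

*Step 1: an analytic cutoff.* Let $k=\lceil A\Lambda\rceil\ge2$, with $A=A(q)$ large. Put
$$Q(z)=\frac{1-z}{1-(1-1/k)z},\qquad E(t)=1-Q\big(D_m(t)^k\big)^k .$$
On the closed disc,
$$|Q|\le(1-1/(2k))^{-1},\qquad|Q'|\le k,\qquad|Q(z)|\le k|1-z| .$$
In particular $|Q|^k\le2$, and the Schwarz lemma gives $|1-Q(z)^k|\le3|z|$. By (4.8),
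$$|E(t)|+\frac{|E'(t)|}{k^3m}\le c|D_m(t)|\le\frac c{(1+m|1-t|)^2},\qquad|t|\le1. \tag{4.11}$$

We have $E(1)=1$, and $E$ vanishes at the other $m$-th roots of unity. For every $m$-th root of unity $\omega$,
$$|E(t)-E(\omega)|\le3\cdot2^{-k}\qquad\text{if }|t|\le1,\ |t-\omega|\le\frac1{2k^2m}. \tag{4.12}$$
For $\omega=1$ this holds because $|1-D_m(t)^k|\le1/(2k)$. For $\omega\ne1$ it holds because $|D_m(t)|\le1/2$.

*Step 2: the curve.* Let $l=10k^2m$, and define
$$\gamma_1=\frac n2\Gamma_1,\qquad\gamma_2(t)=-iB\,\Gamma_2(t^l),\qquad G_\xi=\frac{i\xi}2+\gamma_2-\gamma_1,$$
$$\Theta(t)=\sum_\xi E(t/\omega_\xi)\,G_\xi(t),\qquad\gamma(t)=\gamma_1(t)+\Theta(t)+\overline{\Theta(\bar t)} .$$
Then $\gamma$ is a real curve. By Lemma 4.4,
$$[\gamma_1]\le c\Lambda^2r\sqrt m,\qquad[\gamma_2]\le c\Lambda^2\sqrt{lm'},\qquad|G_\xi(t)|\le c\Lambda^2(r+B)(1+m|t-\omega_\xi|)^{1/2}.$$
Since $\sum_{\omega^m=1}(1+m|t-\omega|)^{-3/2}\le c$, (4.11) gives $|\Theta|\le c\Lambda^2(r+B)$. This controls the increments of $\Theta$ over distances $d\ge1/m$.

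For $|t-t'|=d\le1/m$, (4.11) and the same summation give
$$|\Theta(t)-\Theta(t')|\le c\big([\gamma_1]+[\gamma_2]\big)\sqrt d+ck^3md\,\Lambda^2(r+B).$$
As $B^2\le B^q$, we can therefore choose an integer $N$ with
$$\max\big([\gamma]^2,\ 2lm'\big)\le N\le c\Lambda^{10}m(r^2+B^q).$$

*Step 3: the curve comes close to every target.* For each pair $(\xi,p)$, choose a solution $\zeta=\zeta_{\xi,p}$ of $\zeta^l=\omega_p'$ at angular distance at most $\pi/l$ from $\omega_\xi$. These points are distinct, and their arguments lie in $[1/2,2]$. They are $(lm')$-th roots of unity, so they are at least $4/(lm')\ge7/N$ apart.

Since $\pi/l\le1/(2k^2m)$, (4.12) applies to every term of $\Theta(\zeta)$ and of $\Theta(\bar\zeta)$. The point $\bar\omega_\xi$ is none of the $\omega_{\xi'}$, because these all lie in the upper half-plane. Hence
$$\Big|\gamma(\zeta)-\frac{i\xi}2-\gamma_2(\zeta)\Big|\le c\,2^{-k}m^{3/2}\Lambda^2(r+B)\le c$$
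if $A$ is large. Moreover,
$$|\gamma_2(\zeta)-p|_\infty=B\,|\Gamma_2(\omega_p')-ip/B|_\infty\le B(m')^{-1/q}\le1 .$$

So Lemma 4.3 applies to the points $w=p+i\xi/2$. It yields a set of at most $cN\log(N/\varepsilon)\le c\Lambda^{11}m(r^2+B^q)$ points, as required. $\square$

## 5. Applications

### 5.1 Real exponential sums

Let
$$f(y)=\sum_\ell b_\ell e^{2x_\ell\cdot y}+\int e^{2u\cdot y}d\lambda(u).$$
Then $e^{-|y|^2}f(y)$ has the form (1.1), with $a_\ell=e^{|x_\ell|^2}b_\ell$ and $d\tau_c=e^{|u|^2}d\lambda$.

Suppose that there are at most $L$ exponents, where $2\le L\le\eta^{-q}$, lying in $[-1,1]^q$ and at least $\eta$ apart. Suppose also that the coefficients are of order one, and that $\int e^{|u|^2}d|\lambda|$ is at most a small constant. By Theorems 2.1 and 2.2, the number of values of $f$ needed to separate the terms is $\eta^{-2}L^{1-2/q}$, up to powers of $\log(1/\eta)$. In the unperturbed problem of [6] the count does not depend on $\eta$, so this dependence is due to the perturbation.

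### 5.2 Imaging and heat sources

For a Gaussian blur of width $v$, with $2\eta\le v\le B$, rescaling (1.2) gives the count
$$(v/\eta)^2L_*^{1-2/q}+(B/v)^qL_*,\qquad L_*=\min\big(L,(v/\eta)^q\big).$$
With $v=2\sqrt t$, this is the number of exact temperature readings at time $t$ that is needed, up to logarithms, to recover the initial point sources of the heat equation $\partial_tu=\Delta u$ in the presence of a small unknown background.
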